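# A Short Regret Analysis for Online Learning to Rank with Perturbed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble of rankers trained on randomly perturbed clicks can explore without building confidence sets. Jia and Wang (2022a) introduced this strategy and gave an $O(d\log^2T)$ bound on the number of pairs that its linear version mis-orders in $T$ rounds. However, their proof still goes through confidence sets, together with optimism, random matrix theory and an elliptical potential argument.

In this work, we prove their theorem from one convexity inequality and three scalar tail bounds. A mis-ordered pair forces some ranker's loss to have a large gradient at the true parameter, and this event has exponentially small probability. The proof covers every ensemble size and noise level. It also shows that, for fixed hyper-parameters, the regret is bounded independently of $T$.

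**Keywords:** online learning to rank; perturbed feedback; bounded regret

## 1. Introduction

In online learning to rank (OL2R), a ranker learns from clicks on the lists that it serves. Pairwise solutions keep the document orders about which they are certain and randomize the rest. PairRank (Jia et al., 2021) and olRankNet (Jia and Wang, 2022b) decide certainty with confidence intervals, which require a matrix inverse. Jia and Wang (2022a) replace the intervals by a vote: they train $N$ rankers on independently perturbed feedback, and call an order certain when the vote is unanimous.

Their main theorem bounds the regret of this method for linear rankers. Although the method is simple, the proof is not. It builds a self-normalized confidence set around an auxiliary estimator, and uses anti-concentration to make one ranker optimistic. It then imports a burn-in time from random matrix theory, and sums the remaining errors with the elliptical potential lemma.

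In this work, we observe that the eigenvalue hypothesis behind the burn-in time already decides the matter. A pair can be mis-ordered only if some ranker is wrong about it, so optimism is unnecessary. A ranker can be wrong in round $t$ only if the gradient of its loss at the true parameter has size of order $t$. That gradient is a constant plus two centered sums, whose typical size is $\sqrt t$. The complete proof is in Appendices A.1–A.3.

The original bound contains three unspecified constants, and the values we obtain depend on the problem instance. Two complements, which the main proof does not use, address this point. We show that the bound is false with absolute constants. We also show that it does hold with an absolute constant when the training pairs are representative of all pairs. Like the original theorem, all our results concern linear rankers.

## 2. Related Work

**Pairwise OL2R and randomized exploration.** The closest work is that of Jia and Wang (2022a), whose analysis follows PairRank and olRankNet. We know of no other proof of their theorem, and we use none of their lemmas. Kveton et al. (2020) study Gaussian reward perturbations in generalized linear bandits. Janz et al. (2024) explain them as linear perturbations of the loss, which is also our view.

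**Learning under diverse features.** Feature diversity is known to make exploration unnecessary (Bastani et al., 2021) and, together with a gap, to give constant regret (Papini et al., 2021). Our main proof brings this principle to the perturbed ensemble, using standard tools. Controlling a likelihood estimator by its score and the smallest design eigenvalue follows Chen et al. (1999) and Li et al. (2017). The sigmoid inequality is the self-concordance bound of Bach (2010) and Faury et al. (2020, Lemma 9). The net argument is as in Vershynin (2010).

**Potential arguments.** Theorem 2 adapts the recursive least-squares analysis of Lai and Wei (1982) and Azoury and Warmuth (2001). Averaging a potential over the perturbation follows Abernethy et al. (2014).

## 3. Method

In this section, we recall the problem, the algorithm, and the bound to be proved.

### 3.1 Problem Formulation

In round $t$, a query arrives with $V_t\le V_{\max}$ documents $x_i^t\in\mathbb R^d$. The pair vectors $x_{ij}^t=x_i^t-x_j^t$ have norm at most $P$. The ideal list sorts the documents by $x^\top\theta^*$, where $\theta^*\in\Theta=\{\theta:\|\theta\|\le Q\}$. With $\sigma(z)=1/(1+e^{-z})$, every pair of distinct documents satisfies
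$$|\sigma(x_{ij}^{t\top}\theta^*)-1/2|\ge\Delta_{\min}>0 .$$
Let $r_t$ be the number of mis-ordered pairs in the served list. The regret is $R_T=\mathbb E\sum_{t\le T}r_t$.

The user examines at most $o_{\max}$ documents, and examines the whole list with probability at least $p^*$. The clicks give a set $\Omega_t$ of at most $o_{\max}/2$ disjoint training pairs. Their pair vectors are the rows of a matrix $X_t$, and their labels are $y_t=\sigma(X_t\theta^*)+\epsilon_t$. Let $\mathcal F_t$ be the history up to the end of round $t$, before retraining. For a regularization coefficient $\lambda>0$, put
$$G_t=\sum_{s=1}^tX_s^\top X_s,\qquad A_t=\lambda I+G_t .$$

### 3.2 Exploration with Perturbed Feedback

Regularization enters as an artificial round with $X_0=\sqrt\lambda I$ and $y_0=0$. Each row $x$ of $X_s$ has a label $y$ and receives an independent perturbation $\gamma\sim\mathcal N(0,\nu^2)$. We collect these perturbations in a vector $\gamma_s$. The perturbed cross-entropy loss is
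$$L_t(\theta)=\frac{\lambda'}2\|\theta\|^2+\sum_{s=0}^t\ell_s(\theta),\qquad \ell_s(\theta)=\sum_{\text{rows of }X_s}\Big[\log(1+e^{x^\top\theta})-(y+\gamma)x^\top\theta\Big].$$
Jia and Wang write the loss with $\lambda'=0$ and its first-order condition with $\lambda'=\lambda$. We allow both. The loss may be minimized over $\Theta$ or, when $\lambda'=\lambda$, over $\mathbb R^d$. (For $\lambda'=0$, an unconstrained minimizer need not exist.)

After round $t$, the algorithm draws $N$ fresh sets of perturbations, independent of one another, of $\mathcal F_t$ and of the next query. These give losses $L_t^{(n)}$, minimizers $\hat\theta_t^{(n)}$ and errors $u_t^{(n)}=\hat\theta_t^{(n)}-\theta^*$. The next list respects every strict order on which all $N$ rankers agree. Our upper bounds do not depend on how the other pairs are ordered.

Let $k_\mu=1/4$ be the Lipschitz constant of $\sigma$, and put $g=\Delta_{\min}/k_\mu\le2$. Every pair vector $x$ has $|x^\top\theta^*|\ge g$, and a pair on which all rankers are right is served correctly. Hence
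$$x\text{ is mis-ordered in round }t+1\quad\Longrightarrow\quad\max_n|x^\top u_t^{(n)}|\ge g. \tag{1}$$

### 3.3 The Bound of Jia and Wang

Let $c_\mu$ be the infimum of $\dot\sigma(x^\top\theta)$ over $\theta\in\Theta$ and over all $x$ that can occur as a pair vector or as a row of $X_0$. Write
$$\Gamma=\frac{k_\mu^2}{c_\mu^2\Delta_{\min}^2}=\frac1{(c_\mu g)^2},\qquad \Lambda_T=\log\Big(1+\frac{o_{\max}TP^2}{2d\lambda}\Big).$$
The theorem of Jia and Wang (2022a) states that, for some positive constants $c,C_1,C_2$, with probability at least $1-\delta$ the regret is at most
$$t'V_{\max}+\frac{4N\nu^2\Gamma}{c^2}\cdot\frac{V_{\max}}{p^*}\,d\Lambda_T, \tag{2}$$
where
$$t'=2P\sqrt\Gamma\Big(R\sqrt{\log\tfrac1\delta}+\sqrt\lambda Q\Big)+\bigg(\frac{C_1\sqrt d+C_2\sqrt{\log\frac1\delta}+P^2R\sqrt{\Gamma/\lambda}}{\lambda_{\min}(\Sigma)}\bigg)^2 .$$
Here $R$ and $\Sigma$ describe the noise and the training vectors, as explained in Section 4. Taking $\delta=1/T$, they conclude that $R_T=O(d\log^2T)$.

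Their argument requires
$$N\ge\frac{\log\delta}{\log\big(1-e^{-\beta^2}/(4\sqrt\pi\beta)\big)},\qquad \beta=\frac{k_\mu\alpha_t}{c_\mu\nu},\qquad \alpha_t=\frac{2k_\mu}{c_\mu}\bigg(R\sqrt{\log\frac{\det A_t}{\delta^2\lambda^d}}+d\bigg). \tag{3}$$
This is the $\beta$ of their proof. Their lemma states its square, and nothing below depends on the choice.

## 4. Regret Analysis

We first make the two probabilistic hypotheses of the theorem precise.

**Assumption 1 (Click noise).** Given $\mathcal F_{t-1}$ and $X_t$, the entries of $\epsilon_t$ are independent, and each satisfies $\mathbb Ee^{a\epsilon}\le e^{a^2R^2}$ for all $a\in\mathbb R$.

**Assumption 2 (Smallest eigenvalue).** For some $\lambda_0>0$ and all $t\ge1$, we have $\mathbb E[X_t^\top X_t\mid\mathcal F_{t-1}]\succeq\lambda_0I$.

Assumption 1 is the noise model of Jia and Wang. Assumption 2 expresses $\lambda_{\min}(\Sigma)>0$, without which (2) is vacuous. They leave $\Sigma$ undefined and take the burn-in argument from PairRank, which treats the training vectors as independent draws. We therefore read $\Sigma$ as the second moment matrix of these draws. If every round supplies a draw, Assumption 2 holds with $\lambda_0=\lambda_{\min}(\Sigma)$. If only fully examined rounds do, it holds with $\lambda_0=p^*\lambda_{\min}(\Sigma)$.

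The first step is deterministic.

**Lemma 1 (A mistake forces a large gradient).** *If $r_{t+1}>0$, then for some $n$,*
$$\|\nabla L_t^{(n)}(\theta^*)\|\ge\frac{\lambda_{\min}(G_t)}{3P\sqrt\Gamma}.$$

Unlike the estimator, this gradient is affine in the noise. It equals $b-\xi_t-\zeta_t^{(n)}$, where
$$b=\lambda'\theta^*+\sqrt\lambda\,\sigma(\sqrt\lambda\theta^*),\qquad \xi_t=\sum_{s=1}^tX_s^\top\epsilon_s,\qquad \zeta_t^{(n)}=\sum_{s=0}^tX_s^\top\gamma_s^{(n)} .$$
Put $\rho=\lambda_0/(36P\sqrt\Gamma)$. For $t\ge1$, define one failure event for the data and one for the perturbations:
$$B_t=\big\{\lambda_{\min}(G_t)<\lambda_0t/2\ \text{ or }\ \|b-\xi_t\|\ge4\rho t\big\},\qquad B_t'=\big\{\max_n\|\zeta_t^{(n)}\|\ge2\rho t\big\}.$$
Outside these events, every gradient has norm below $6\rho t\le\lambda_{\min}(G_t)/(3P\sqrt\Gamma)$, so $r_{t+1}=0$. To bound their probabilities, let
$$M=\lambda+\frac{o_{\max}P^2}2,\qquad H=\frac{4M}{\rho^2},\qquad \tau=HR^2+\frac{8M^2}{\lambda_0^2}+\frac{\lambda Q+\sqrt{\lambda d}}{2\rho}.$$
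None of these quantities depends on $N$, $\nu$, $\delta$ or $T$.

**Lemma 2 (Failures are exponentially rare).** *Under Assumptions 1 and 2, for all $t\ge1$,*
$$\mathbb P(B_t)\le3\cdot9^de^{-t/\tau},\qquad \mathbb P(B_t'\mid\mathcal F_t)\le N9^de^{-t/(H\nu^2)} .$$
*The second bound is read as zero when $\nu=0$.*

Counting the failures gives the main result.

**Theorem 1.** *Under Assumptions 1 and 2, for all $N\ge1$, $\nu\ge0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sum_{t=1}^\infty r_t\le V_{\max}^2\,\tau\Big(3d+\log\frac1\delta\Big)+V_{\max}^2\,H\nu^2(4d+\log N). \tag{4}$$
*The same bound without $\log(1/\delta)$ holds for $R_T$.*

*Consequently, for all $N,\nu,\delta,T$, the quantity (2) bounds $R_T$, and it bounds the realized regret with probability at least $1-\delta$. One may take*
$$C_1=C_2=\lambda_{\min}(\Sigma)\sqrt{3V_{\max}\tau},\qquad c=\sqrt{\frac{\Gamma\Lambda_1}{V_{\max}H}},$$
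*and $c=1$ also works once $\Lambda_T\ge V_{\max}H/\Gamma$.*

The proofs are in Appendices A.1–A.3, and they do not use condition (3).

With $\delta=1/T$, the bound (4) is $O(d\log^2T)$ whenever $\nu^2\log(eN)=O(\log^2T)$. This includes the regime $N\nu^2=O(\log T)$, in which (2) itself has that order. It also includes any fixed $\nu>0$ with the least $N$ allowed by (3), because $\alpha_T^2=O(\log T)$.

The constants in Theorem 1 depend on the instance, including $\lambda$. The original proof has such a dependence too. It bounds the untrained pairs by a term $w$ involving $1/\lambda_{\min}(A_t)$, which its theorem defines but does not add to (2). In fact, some dependence is unavoidable.

**Proposition 1.** *No absolute constants $c,C_1,C_2$ make (2) valid under Assumptions 1 and 2. This remains so when (3) holds and the training vectors are i.i.d.*

The factor $V_{\max}/p^*$ in (2) comes from letting each training pair stand for that many candidate pairs. The next assumption says that this accounting is accurate.

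**Assumption 3 (Representative pairs).** For all $t$ and every $\mathcal F_{t-1}$-measurable even function $f\ge0$,
$$\mathbb E\Big[\sum_{i<j}f(x_{ij}^t)\,\Big|\,\mathcal F_{t-1}\Big]\le\kappa\,\mathbb E\Big[\sum_{(i,j)\in\Omega_t}f(x_{ij}^t)\,\Big|\,\mathcal F_{t-1}\Big].$$

For example, suppose that a fully examined list supplies a uniformly random maximum matching of its documents. Each pair is then selected with probability at least $p^*/V_t$. So Assumption 3 holds with $\kappa=V_{\max}/p^*$, for arbitrary queries.

**Theorem 2.** *Let the rankers be trained over $\Theta$. Under Assumptions 1 and 3,*
$$R_T\le22\,\kappa\,\Gamma\big(1+R^2+\nu^2\log(eN)\big)\,d\Lambda_T .$$
*If $\kappa=V_{\max}/p^*$, $\delta\le1/2$ and (3) holds, then $R_T$ is at most the second term of (2) with $c=1/3$.*

Theorem 2 needs neither an eigenvalue condition nor a burn-in time. The two complements are proved in Appendices A.4 and A.5.

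## 5. Conclusion

In this work, we proved the regret bound for pairwise ranking with perturbed feedback by examining the gradient of the loss at the true parameter. Under the eigenvalue hypothesis of the original theorem, the total regret is bounded. Under representative training pairs, its logarithmic term holds with an absolute constant. Both results allow $N=1$ and $\nu=0$, so neither hypothesis explains why perturbation helps in practice. An explanation would need a model in which exploration is what makes the training pairs informative.

## Appendix A

### A.1 Proof of Lemma 1

Since $|\ddot\sigma|\le\dot\sigma$, we have $\dot\sigma(z+h)\ge\dot\sigma(z)e^{-|h|}$. Integrating gives
$$h\big(\sigma(z+h)-\sigma(z)\big)\ge\dot\sigma(z)|h|(1-e^{-|h|})\ge\frac{\dot\sigma(z)h^2}{1+|h|}.$$

By (1), some ranker, with loss $L$, minimizer $\hat\theta$ and error $u$, has $P\|u\|\ge g$. It minimizes $L$ over a convex set containing $\theta^*$, so $u^\top\nabla L(\hat\theta)\le0$. Apply the inequality above to every training row $x$, with $z=x^\top\theta^*$ and $h=x^\top u$. The regularizers are convex and contribute a nonnegative amount. Thus
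$$\|u\|\,\|\nabla L(\theta^*)\|\ge u^\top\big(\nabla L(\hat\theta)-\nabla L(\theta^*)\big)\ge\frac{c_\mu\lambda_{\min}(G_t)\|u\|^2}{1+P\|u\|}.$$
Since $g\le2$, we have $\|u\|/(1+P\|u\|)\ge g/(3P)$. The lemma follows from $c_\mu g=1/\sqrt\Gamma$. ∎

### A.2 Proof of Lemma 2

Let $\mathcal V$ be a maximal $1/4$-separated subset of the unit sphere. Comparing volumes gives $|\mathcal V|\le9^d$. Approximating an extremal unit vector by a point of $\mathcal V$ gives, for every vector $z$ and symmetric matrix $D$,
$$\|z\|\le2\max_{v\in\mathcal V}v^\top z,\qquad \|D\|\le2\max_{v\in\mathcal V}|v^\top Dv| .$$
We use Chernoff's bound in the following form. If adapted variables $U_s$ satisfy $\mathbb E[e^{aU_s}\mid\mathcal F_{s-1}]\le e^{a^2w}$ for all $a$, then $\mathbb P(\sum_{s\le t}U_s\ge x)\le e^{-x^2/(4wt)}$ for $x>0$.

The first claim is trivial for $t\le\tau$. For $t>\tau$, we have $\|b\|\le\lambda Q+\sqrt{\lambda d}\le2\rho t$. Put
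$$D=G_t-\sum_{s=1}^t\mathbb E[X_s^\top X_s\mid\mathcal F_{s-1}].$$
By Assumption 2, the event $B_t$ implies $\|D\|\ge\lambda_0t/2$ or $\|\xi_t\|\ge2\rho t$.

Fix $v\in\mathcal V$, and note that $0\le\|X_sv\|^2\le M$. Hoeffding's lemma gives $w=M^2/8$ for the increments of $\pm v^\top Dv$. Assumption 1 gives $w=MR^2$ for those of $v^\top\xi_t$. Hence
$$\mathbb P\big(|v^\top Dv|\ge\lambda_0t/4\big)\le2e^{-\lambda_0^2t/(8M^2)},\qquad \mathbb P(v^\top\xi_t\ge\rho t)\le e^{-t/(HR^2)} .$$
A union bound over $\mathcal V$ proves the first claim.

Given $\mathcal F_t$, the variable $v^\top\zeta_t^{(n)}$ is a centered Gaussian with variance $\nu^2v^\top A_tv\le\nu^2Mt$. It is at least $\rho t$ with probability at most $e^{-t/(H\nu^2)}$. A union bound over $v$ and $n$ proves the second claim. ∎

### A.3 Proof of Theorem 1

Let $Y$ and $Y'$ count the times $t\ge1$ at which $B_t$ and $B_t'$ occur. By Lemma 1,
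$$\sum_{t\ge1}r_t\le\tfrac12V_{\max}^2(1+Y+Y').$$
Note that $\tau\ge8$, because $\lambda_0\le M$.

**Expectation.** For $K\ge1$, comparison with an integral gives $\sum_{t\ge1}\min\{1,Ke^{-t/w}\}\le w\log(eK)$. Put $p_t=\min\{1,N9^de^{-t/(H\nu^2)}\}$. By Lemma 2,
$$\mathbb EY\le5d\tau,\qquad \mathbb EY'\le\sum_tp_t\le\mu:=H\nu^2(4d+\log N).$$
This proves the bound on $R_T$.

**High probability.** Let $t_0=\tau\log(6\cdot9^d/\delta)$. Then $\sum_{t>t_0}\mathbb P(B_t)\le(1+\tau)\delta/2$. By Markov's inequality, $Y\le t_0+1+\tau$ with probability at least $1-\delta/2$.

Next, $B_t'\in\mathcal F_{t+1}$ and $\mathbb E[\exp(\mathbf 1_{B_t'})\mid\mathcal F_t]\le e^{2p_t}$, so $\mathbb Ee^{Y'}\le e^{2\mu}$. Hence $Y'\le2\mu+\log(2/\delta)$ with probability at least $1-\delta/2$. When both bounds hold,
$$1+Y+Y'\le6d\tau+2\tau\log(1/\delta)+2\mu,$$
which gives (4).

**Comparison with (2).** With the stated $C_1$ and $C_2$, we have $t'\ge3V_{\max}\tau\big(d+\log(1/\delta)\big)$. So the first term of (4) is at most the first term of (2). Since $4d+\log N\le4dN$ and $p^*\le1$, the same holds for the second terms whenever $c^2\le\Gamma\Lambda_T/(V_{\max}H)$. Both stated choices of $c$ satisfy this. ∎

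### A.4 Proof of Proposition 1

Let $a$ be a large integer. Take $d=V_t=o_{\max}=2$, $P=R=p^*=1$, and
$$\theta^*=(a^{-2},a^{-2}),\qquad Q=2a^{-2},\qquad \lambda=\lambda'=a^2,\qquad \delta=e^{-a},\qquad T=a^7 .$$
Queries are i.i.d., with pair vector $e_1$ or $e_2$, each with probability $1/2$. The two documents are clicked independently, with log-odds that differ by $a^{-2}$. Choose the click rates so that the clicks disagree with probability $1/4$ for $e_1$ and $a^{-2}$ for $e_2$.

As in Jia and Wang (2022a), the pair is used for training when its clicks disagree. Its label is then Bernoulli with mean $\sigma(a^{-2})$. The rankers are unconstrained, and a fair coin orders an uncertain pair.

Assumptions 1 and 2 hold, and the training vectors are i.i.d. with $\lambda_{\min}(\Sigma)\asymp a^{-2}$. Also $c_\mu\asymp1$, $\Gamma\asymp a^4$, $\alpha_0\asymp\sqrt a$, and $\alpha_t/\alpha_0\to1$ uniformly in $t\le T$. Set $\nu=k_\mu\alpha_0/c_\mu\ge2\sqrt a$. Then (3) holds for some $N=O(a)$. For fixed $c,C_1,C_2$, the quantity (2) is $O(a^6\log a)$.

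Fix $t<T$, and let $y^{(1)},\dots,y^{(J)}$ be the labels collected so far for $e_2$. By Markov's inequality, $J\le a^5$ with probability at least $1/2$. Given such a $J$, Chebyshev's inequality shows that, with probability at least $3/4$,
$$\sum_k\big(y^{(k)}-1/2\big)\le Ja^{-2}/4+\sqrt J\le\nu\sqrt J .$$

The loss separates over coordinates. So the first ranker has a negative second coordinate exactly when
$$\partial_2L_t^{(1)}(0)=a/2-\sum_k\big(y^{(k)}-1/2\big)-Z>0,$$
where $Z\sim\mathcal N(0,\nu^2(a^2+J))$ given the data. This has probability at least $\frac38\,\mathbb P(\mathcal N(0,1)<-1)>1/20$. The next query is then $e_2$ and is mis-ordered with probability at least $1/4$.

Therefore $R_T\ge a^7/80$. The realized regret is at most $a^7$, so it is at least $a^7/160$ with probability at least $1/160>\delta$. For large $a$, the bound (2) fails both in expectation and with high probability. ∎

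### A.5 Proof of Theorem 2

Let $\mathbb E_\gamma$ average over perturbations with the data held fixed. For one generic ranker, write $u_t=\hat\theta_t-\theta^*$ and $\bar u_t=\mathbb E_\gamma u_t$. Since $\nabla^2L_t\succeq c_\mu A_t$ on $\Theta$,
$$L_t(\theta)\ge L_t(\hat\theta_t)+\frac{c_\mu}2\|\theta-\hat\theta_t\|_{A_t}^2\qquad(\theta\in\Theta). \tag{5}$$

**Step 1: the spread of the ensemble.** Let $\theta,\theta'$ be the minimizers for stacked perturbations $\gamma,\gamma'$. Adding (5) for the two losses gives
$$c_\mu\|\theta-\theta'\|_{A_t}^2\le\sum_{s=0}^t(\gamma_s-\gamma_s')^\top X_s(\theta-\theta')\le\|\gamma-\gamma'\|\,\|\theta-\theta'\|_{A_t}.$$
So $F(\gamma)=x^\top u_t$ is $l$-Lipschitz, with $l=\|x\|_{A_t^{-1}}/c_\mu$.

For an $l$-Lipschitz $F$ and $\gamma\sim\mathcal N(0,\nu^2I)$, Gaussian concentration gives $\mathbb P(|F-\mathbb EF|^2\ge s)\le2e^{-s/(2\nu^2l^2)}$ (Boucheron et al., 2013, Theorem 5.6). Take a union bound over the rankers, cap it at one, and integrate in $s$. Together with $F^2\le2(\mathbb EF)^2+2(F-\mathbb EF)^2$, this gives
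$$c_\mu^2\,\mathbb E_\gamma\max_n(x^\top u_t^{(n)})^2\le2c_\mu^2(x^\top\bar u_t)^2+4\nu^2\log(2eN)\,\|x\|_{A_t^{-1}}^2. \tag{6}$$

**Step 2: the center of the ensemble.** Put
$$K_t=X_tA_{t-1}^{-1}X_t^\top,\qquad W_t=(I+K_t)^{-1},\qquad h_t=\operatorname{tr}(I-W_t),\qquad z_t=c_\mu X_t\bar u_{t-1}.$$
Since $k/(1+k)\le\log(1+k)$, we have $h_t\le\log\det(I+K_t)=\log(\det A_t/\det A_{t-1})$. The usual determinant–trace bound $\det A_T\le(\operatorname{tr}A_T/d)^d$, as in Abbasi-Yadkori et al. (2011), then gives $\sum_{t\le T}h_t\le d\Lambda_T$. We claim that
$$\mathbb E\sum_{t=1}^T\|z_t\|_{W_t}^2\le2(1+R^2+\nu^2)\,d\Lambda_T. \tag{7}$$

Use one auxiliary perturbation sequence for all times, drawn independently given the data. Let
$$\phi_t=2c_\mu\big[L_t(\theta^*)-L_t(\hat\theta_t)\big]\ge0,\qquad \eta_t=y_t+\gamma_t-\sigma(X_t\theta^*).$$
Taylor's theorem at $\theta^*$ gives
$$2c_\mu\big[\ell_t(\theta^*)-\ell_t(\hat\theta_t)\big]\le\|\eta_t\|^2-\|\eta_t-c_\mu X_tu_t\|^2. \tag{8}$$
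Combine this with (5) at time $t-1$, and write $v=c_\mu(u_t-u_{t-1})$. Then
$$\begin{aligned}\phi_t-\phi_{t-1}&\le\|\eta_t\|^2-\|\eta_t-c_\mu X_tu_{t-1}-X_tv\|^2-\|v\|_{A_{t-1}}^2\\&\le\|\eta_t\|^2-\|\eta_t-c_\mu X_tu_{t-1}\|_{W_t}^2 .\end{aligned}$$
The last step is the ridge identity $\min_v\{\|q-X_tv\|^2+\|v\|_{A_{t-1}}^2\}=\|q\|_{W_t}^2$.

Given $\mathcal F_{t-1}$, $X_t$ and the earlier auxiliary perturbations, the entries of $\eta_t$ are independent and centered, with variance at most $2R^2+\nu^2$. Taking expectations, and applying Jensen's inequality to $\mathbb E_\gamma$, we obtain
$$\mathbb E[\phi_t-\phi_{t-1}]\le(2R^2+\nu^2)\,\mathbb Eh_t-\mathbb E\|z_t\|_{W_t}^2 .$$

We have $c_\mu\le\dot\sigma(\sqrt\lambda Q)\le e^{-\sqrt\lambda Q}$, so $c_\mu\lambda Q^2\le1$ and $c_\mu^2\lambda Q^2\le e^{-2}$. By (8) at $t=0$,
$$\mathbb E\phi_0\le\mathbb E\|\eta_0\|^2+c_\mu\lambda Q^2\le d(2+\nu^2).$$
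Telescoping proves (7) when $\Lambda_T\ge1$. When $\Lambda_T<1$, the bound $\|\bar u_t\|\le2Q$ gives directly
$$\sum_t\|z_t\|_{W_t}^2\le4c_\mu^2\lambda Q^2d\,(e^{\Lambda_T}-1)\le4e^{-2}(e-1)\,d\Lambda_T\le d\Lambda_T .$$

**Step 3: counting mistakes.** Define
$$f_t(x)=\min\big\{1,\ g^{-2}\,\mathbb E_\gamma\max_n(x^\top u_{t-1}^{(n)})^2\big\}.$$
By (1), Markov's inequality and Assumption 3, we have $\mathbb Er_t\le\kappa\,\mathbb E\sum_{\Omega_t}f_t(x_{ij}^t)$. We claim that
$$\sum_{(i,j)\in\Omega_t}f_t(x_{ij}^t)\le\Gamma\Big[4\|z_t\|_{W_t}^2+\big(1+8\nu^2\log(2eN)\big)h_t\Big]. \tag{9}$$

If $K_t\preceq I$, then $\|z_t\|^2\le2\|z_t\|_{W_t}^2$ and $\operatorname{tr}K_t\le2h_t$, so (9) follows from (6).

Otherwise $h_t\ge1/2$, while the left side is at most $V_t/2$. It remains to check that $V_t\le\Gamma$. The best and worst documents have a score difference $s\ge(V_t-1)g$, and $c_\mu\le\dot\sigma(s)\le1/s$. Hence $V_t\le1+\sqrt\Gamma\le\Gamma$, since $\sqrt\Gamma\ge2$.

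Summing (9) and using (7),
$$R_T\le\kappa\Gamma\big(9+8R^2+8\nu^2+8\nu^2\log(2eN)\big)d\Lambda_T\le22\kappa\Gamma\big(1+R^2+\nu^2\log(eN)\big)d\Lambda_T .$$

Finally, suppose that $\delta\le1/2$ and (3) holds. Then $N\ge\beta^2$. This is trivial for $\beta\le1$. For $\beta>1$, the inequality $-\log(1-q)\le2q$ on $[0,1/2]$ gives $N\ge2\sqrt\pi(\log2)\beta e^{\beta^2}\ge\beta^2$. Therefore $N\nu^2\ge\alpha_t^2\ge4(1+R^2)$, and
$$22\big(1+R^2+\nu^2\log(eN)\big)\le36N\nu^2 .$$
With $\kappa=V_{\max}/p^*$, this gives the second term of (2) with $c=1/3$. ∎
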